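\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\probP}{\ensuremath{P|r_j\le d_j|\sum w_jF_j}}
\newcommand{\probR}{\ensuremath{R|r_j\le d_j|\sum w_jF_j}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Approximability of Parallel Machine Scheduling\\ with Variable Release Dates and Individual Arrival Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study total weighted flowtime minimization when the planner chooses the release date of each job, subject to a job-specific arrival deadline. The number of machines is part of the input.
Our main result is that, unless $\mathrm{P}=\mathrm{NP}$, the problem has no approximation scheme even on identical machines: every constant ratio below $9/8$ is NP-hard, already for weights equal to the processing times.
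List scheduling achieves $3/2$ for such weights, and a constant ratio is possible for all weights.
For unrelated machines, $n$ jobs and any fixed number $k$ of distinct deadlines, we give a randomized $O(n^{\alpha_k})$-approximation, where $\alpha_k=(2^{k-1}-1)/(2^k-1)$, and show that improving the exponent is NP-hard.
If the number of deadlines is unrestricted, the optimal exponent is $1/2$.
\end{abstract}

\section{Introduction}
This paper asks how well weighted flowtime can be approximated when release dates are decision variables.
Mohr, Mej\'ia and Yuraszeck \cite{mohr} introduced this problem for identical machines and one deadline by which all jobs must have arrived.
They proved it NP-complete, observed in experiments that the Weighted Shortest Processing Time (WSPT) rule performs very well, and left the search for a useful lower bound open.

One of their applications is a warehouse that assigns arrival times to trucks.
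In that setting, each supplier may have its own latest arrival time, and the unloading time may depend on the dock.
We examine how much of the good behavior of the problem survives.

On identical machines, this question is older than the model.
The cost of a schedule is a total weighted tardiness plus the constant $B=\sum_j w_jp_j$, and Arkin and Roundy \cite{arkin} proposed in 1991 to measure the error of tardiness heuristics in multiples of exactly this constant.
Since the standard problems on identical machines have approximation schemes, one might expect an error of $\eps B$ to be achievable.
It is not, unless $\mathrm{P}=\mathrm{NP}$.

We obtain three groups of results, all with the number of machines as part of the input.
\begin{itemize}
\item On identical machines with individual deadlines, it is NP-hard to distinguish optimal cost $B$ from optimal cost at least $(9/8-\eps)B$, even if $w_j=p_j$ and all numbers are polynomially bounded (Theorem~\ref{thm:main}). This limits heuristics and efficiently computable lower bounds alike.
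\item On unrelated machines with a fixed number $k$ of distinct deadlines, we determine the exponent of the best possible ratio. With
\[
\alpha_k=\frac{2^{k-1}-1}{2^k-1}=0,\ \tfrac13,\ \tfrac37,\ \tfrac7{15},\ \dots,
\]
a randomized algorithm achieves $O(n^{\alpha_k})$, whereas $n^{\alpha_k-\eps}$ is NP-hard for $k\ge2$. For unrestricted $k$ the exponent is $1/2$ (Theorems~\ref{thm:Rhard} and~\ref{thm:Ralg}). For $k=1$ we obtain the expected ratio $2$ (Theorem~\ref{thm:two}).
\item On identical machines, list scheduling yields a constant ratio (Theorem~\ref{thm:const}). For a common deadline, and also for $w_j=p_j$, it is within $3/2$ of a lower bound computable in time $O(n\log n)$ (Theorem~\ref{thm:list}).
\end{itemize}

\section{Problem Statement}
There are $n$ jobs and $m$ machines, available from time $0$.
Job $j$ has a weight $w_j>0$ and an arrival deadline $d_j\ge0$, and it needs time $p_{ij}>0$ on machine $i$, possibly $\infty$.
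Finite data are integers; rational data can be scaled.
We write $p_j$ if the machines are identical or the machine is clear, and call $\rho_j=w_j/p_j$ the \emph{density} of $j$.
The \emph{size} $p(A)$ of a job set $A$ is its total processing time.
The distinct deadlines are $\delta_1<\dots<\delta_k$.

A schedule chooses a release date $r_j\in[0,d_j]$ for each job and processes the job on one machine, without interruption, from $S_j\ge r_j$ to $C_j$.
Its cost is $\phi=\sum_jw_jF_j$ with $F_j=C_j-r_j$, and $\phi^*$ is the optimum.
We denote the problem by \probP{} for identical machines and by \probR{} for unrelated machines.
The best release date is always $\min\{S_j,d_j\}$, so
\begin{equation}\label{eq:flow}
F_j=p_j+(S_j-d_j)^+=\max\{p_j,\,C_j-d_j\}.
\end{equation}
With the \emph{due date} $D_j=d_j+p_j$ and the tardiness $T_j=(C_j-D_j)^+$, this becomes
\begin{equation}\label{eq:tard}
\phi=B+\sum_jw_jT_j,\qquad B=\sum_jw_jp_j .
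\end{equation}

On a single machine, we call target completion times $\tau_j$ \emph{feasible} if $p(\{j:\tau_j\le t\})\le t$ for all $t\ge0$.
The completion times of any schedule, even a preemptive one, are feasible.
Sequencing the jobs by feasible targets meets all of them, so \eqref{eq:flow} gives the following.

\begin{observation}\label{obs:edd}
If the targets $\tau_j$ are feasible on one machine, there is a schedule of cost at most $B+\sum_jw_j(\tau_j-d_j)^+$.
\end{observation}

Ratios of randomized algorithms refer to the expected cost.
Our hardness results are gap reductions, so they also apply to randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Related Work}
If all deadlines are $0$, the objective is the total weighted completion time.
On identical machines, that problem has the classical lower bound of \cite{eastman} and an approximation scheme \cite{sw}.
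On unrelated machines it is APX-hard \cite{hsw}, and convex programming gives a constant ratio \cite{skutella}.
Theorems~\ref{thm:list} and~\ref{thm:two} adapt the arguments of \cite{eastman} and \cite{skutella}.

By \eqref{eq:tard}, the single machine problem of \cite{mohr} has the same optimal sequences as weighted tardiness with equal slacks, studied in \cite{cheng}.
For one machine and arbitrary nonnegative, nondecreasing cost functions $f_j$, the sum $\sum_jf_j(C_j)$ can be approximated within $4+\eps$ in polynomial time \cite{cmsv}.
For weighted tardiness, the ratio $1+\eps$ is possible in time $2^{\mathrm{polylog}(n+p_{\max})}$ \cite{arw}.
We use both algorithms as subroutines.

On parallel machines, tardiness itself cannot be approximated, because deciding whether it can be $0$ is NP-hard.
This has led to objectives with an added constant \cite{kw,ks} and to the error measure of Arkin and Roundy \cite{arkin}, whose work is the closest to our main result.
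For weights proportional to processing times, they bound the error of the rules that sort by $D_j-\theta p_j$, $0\le\theta\le1$, relative to $B$.
The usual reductions from partition problems only guarantee a tardiness that is a vanishing fraction of $B$, and we know of no earlier constant lower bound for this measure that applies to all efficient algorithms.
For load balancing, in contrast, an additive error of $\eps p_{\max}$ is achievable \cite{buchem}.

With fixed release dates, the optimal exponent for unweighted nonpreemptive flowtime on one machine is $1/2$ \cite{ktw}.
In Sec.~\ref{sec:Rhard} we borrow from that work the idea of amplifying a small overload by a stream of short jobs.

\section{Theoretical Problem Analysis}
This section contains the hardness results.
Sec.~\ref{sec:Phard} treats identical machines and Sec.~\ref{sec:Rhard} unrelated machines.

\subsection{APX-Hardness on Identical Machines}\label{sec:Phard}
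The difficulty is that a wrong packing of jobs may change a machine load by only a tiny amount, whereas we need delays of a constant fraction of a processing time.
We overcome it by appending long batches of ever shorter jobs.
Jobs of length $q$ cannot change a load modulo $q$, so each batch inspects one digit of the load of every machine.
An instance of polynomial size can inspect logarithmically many digits.
We then choose the initial jobs so that the digits of a wrong load look random, as in an error-correcting code.

Let $\|x\|$ be the distance from $x$ to the nearest integer.

\begin{definition}\label{def:test}
Let $b\ge2$ and $L,m\ge1$ be integers, $M=b^L$, and $q_l=b^{L-l}$ for $0\le l<L$.
Let $Z$ be a nonempty set of \emph{items} with labels $y_a\in\mathbb{Z}_M$, and write $y(A)=\sum_{a\in A}y_a$.
Let $c\in\mathbb{Z}_M$ satisfy $y(Z)=mc$, and let $\Lambda$ be a positive multiple of $M^2$.
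The \emph{test instance} has $m$ identical machines and the following jobs.
\begin{enumerate}
\item Each item $a$ is a job with $p_a\equiv y_a\pmod M$ and $mM\le p_a<(m+1)M$. Its due date is $u_0$, the least integer with $u_0\ge p(Z)$ and $u_0\equiv c\pmod M$.
\item There are $(mu_0-p(Z))/M$ \emph{padding jobs} of length $M$ with due date $u_0$.
\item For $l=0,\dots,L-1$, \emph{test} $l$ has $N_l=\Lambda/q_l^2$ rounds. Round $r\in\{1,\dots,N_l\}$ consists of $m$ jobs of length $q_l$ with due date $u_l+rq_l$. We put $u_{l+1}=u_l+N_lq_l$.
\end{enumerate}
Every job has weight $w_j=p_j$ and arrival deadline $d_j=D_j-p_j\ge0$.
\end{definition}

All tests contribute equally to $B$.
Precisely, $B=B_0+mL\Lambda$, where the contribution $B_0$ of the items and padding jobs does not depend on $\Lambda$.
The number of jobs and all numbers in the instance are polynomial in $m$, $|Z|$, $M$ and $\Lambda$.

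\begin{lemma}\label{lem:yes}
If $Z$ has a partition into $A_1,\dots,A_m$ with $y(A_i)=c$ for all $i$, then the test instance has a schedule without tardy jobs.
\end{lemma}
\begin{proof}
Put $A_i$ on machine $i$.
Since $u_0-p(A_i)$ is a nonnegative multiple of $M$, the padding jobs fill every machine exactly up to time $u_0$.
Then process the rounds in order, with one job of each round on each machine.
\end{proof}

For an arbitrary schedule, let $U(t)=p(\{j:D_j\le t<C_j\})$ be the size of the jobs that are overdue at time $t$.
Then $\sum_jw_jT_j=\int_0^\infty U(t)\,dt$.

\begin{lemma}\label{lem:test}
In any schedule of the test instance, let $A_i$ be the set of items on machine $i$.
Fix $l$, put $q=q_l$, and let $z_i\in\{0,\dots,q-1\}$ be the residue of $y(A_i)-c$ modulo $q$.
For $u=u_l+rq$ with $r\in\{0,\dots,N_l-1\}$ and for $0\le x<q$,
\begin{equation}\label{eq:U}
U(u+x)\ \ge\ \sum_{i=1}^m\bigl(q\cdot\mathbf{1}[z_i>x]-z_i\bigr).
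\end{equation}
Consequently, with $\psi(y)=\frac1L\sum_{l=0}^{L-1}\|y/q_l\|$ for $y\in\mathbb{Z}_M$,
\begin{equation}\label{eq:psi}
\sum_jw_jT_j\ \ge\ \frac{L\Lambda}{2}\sum_{i=1}^m\psi\bigl(y(A_i)-c\bigr).
\end{equation}
\end{lemma}
\begin{proof}
If some item is unfinished at time $u+x$, then $U(u+x)\ge mM$ and \eqref{eq:U} holds.
So assume that all items are finished.

The jobs with $D_j\le u+x$ are the items, the padding jobs, the earlier tests, and the first $r$ rounds of test $l$.
Their size is exactly $mu$.
Let $Y_i$ be the size of those among them that machine $i$ has completed by time $u+x$, so that $U(u+x)=\sum_i(u-Y_i)$.
Except for the items, all these jobs have lengths divisible by $q$, and $u\equiv c\pmod q$.
Hence $Y_i-u\equiv z_i\pmod q$.
Moreover $Y_i-u\le x$.
The largest number with these two properties is $z_i$ if $z_i\le x$, and $z_i-q$ otherwise.
This proves \eqref{eq:U}.

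Integrating the $i$-th term of \eqref{eq:U} over $0\le x\le q/2$ gives
\[
q\min\{z_i,q/2\}-\frac{qz_i}2=\frac q2\min\{z_i,q-z_i\}=\frac{q^2}2\,\|z_i/q\|.
\]
The intervals $[u,u+q/2]$ for different pairs $(l,r)$ are disjoint, $U$ is nonnegative, and $N_lq_l^2=\Lambda$.
Summing over all pairs yields \eqref{eq:psi}.
\end{proof}

For a random argument, $\psi$ is about $1/4$, which explains the constant $1/8$.
The next lemma enforces this behavior on many sums at once.
Its proof is the greedy argument behind the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:code}
Let $b$ be an odd prime and $\eta>0$.
Let $\mathcal F$ be a family of fewer than $\exp(8\eta^2L)$ nonzero linear forms whose coefficients are integers of absolute value less than $b$.
In time polynomial in $M$, $|\mathcal F|$ and the number of variables, one can assign values in $\mathbb{Z}_M$ to the variables such that $\psi(f)\ge\frac14-\frac2b-\eta$ for every $f\in\mathcal F$.
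\end{lemma}
\begin{proof}
Call $y\in\mathbb{Z}_M$ \emph{bad} if $\psi(y)<\frac14-\frac2b-\eta$.
Let $y$ be uniformly random, with base-$b$ digits $\xi_0,\dots,\xi_{L-1}$.
The fractional part of $y/b^{h+1}$ lies in $[\xi_h/b,(\xi_h+1)/b)$, so $\psi(y)\ge\frac1L\sum_h\|\xi_h/b\|-\frac1b$.
The variables $\|\xi_h/b\|$ are independent, lie in $[0,\frac12]$, and have mean $\frac{b^2-1}{4b^2}\ge\frac14-\frac1b$.
By Hoeffding's inequality, at most $M\exp(-8\eta^2L)$ residues are bad.

Now fix the variables one at a time.
At each step, consider the forms in which the current variable is the last one with a nonzero coefficient.
That coefficient is invertible modulo $M$, so each such form is bad for at most $M\exp(-8\eta^2L)$ values of the variable.
Hence some value makes none of them bad, and we find it by trying all $M$ values.
\end{proof}

We reduce from the following consequence of the PCP theorem \cite{afwz}.
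For every $\eta>0$ there is a $\Delta$ such that, given a graph $(V,E)$ of maximum degree at most $\Delta$ and a positive integer $\mu$, it is NP-hard to distinguish whether the graph has an independent set of $\mu$ vertices or none of more than $\eta\mu$ vertices.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/8)$, it is NP-hard to distinguish instances of \probP{} with $\phi^*=B$ from instances with $\phi^*\ge(9/8-\eps)B$.
This holds even if $w_j=p_j$ for all $j$ and all numbers are polynomially bounded.
The numbers of machines and of distinct deadlines are part of the input.
\end{theorem}
\begin{proof}
\emph{Construction.}
Fix a small $\eta>0$ and take $\Delta$, $(V,E)$ and $\mu$ as above.
We may assume $|V|\le(\Delta+1)\mu$, since otherwise the greedy algorithm finds $\mu$ independent vertices.
By taking disjoint copies of the graph and scaling $\mu$, we may also assume $\mu\ge1/\eta$.

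Let $m=\mu+1$ and $Z=V\cup E\cup\{*\}$, so that $|Z|\le(\Delta+1)^2m$.
Put $K=\lceil(\Delta+1)^2/\eta\rceil$, fix a prime $b>\max\{K,2/\eta\}$, and let $L$ be the least integer with $\exp(8\eta^2L)>(|Z|+1)^K$.
As $K$ and $b$ are constants, $M=b^L$ is polynomial in $|Z|$.

We regard $c$ and the edge labels $y_e$ as variables and define
\[
y_v=c-\sum_{e\ni v}y_e\quad(v\in V),\qquad y_*=mc-y(V\cup E).
\]
Then $y(Z)=mc$.
For $A\subseteq V\cup E$ with $|A|\le K$,
\[
y(A)-c=\bigl(|A\cap V|-1\bigr)\,c+\sum_{e\in E}\bigl(\mathbf 1[e\in A]-|\{v\in A\cap V:v\in e\}|\bigr)\,y_e .
\]
The coefficients of this form have absolute value less than $b$.
They all vanish exactly if $A$ is a \emph{star}, that is, one vertex together with all its incident edges.
Note that the empty set is not a star.
There are at most $(|Z|+1)^K$ sets $A$, so Lemma~\ref{lem:code} provides values with
\begin{equation}\label{eq:rough}
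\psi(y(A)-c)\ge\tfrac14-2\eta\qquad\text{for every non-star $A\subseteq V\cup E$ with $|A|\le K$.}
\end{equation}
Build the test instance in which $\Lambda$ is the least multiple of $M^2$ with $\Lambda\ge B_0/\eta$.
It has polynomial size and polynomially bounded numbers, and $B\le(1+\eta)mL\Lambda$.

\emph{Completeness.}
The stars of $\mu$ independent vertices are disjoint, and each has label sum $c$.
The remaining items have label sum $mc-\mu c=c$.
Lemma~\ref{lem:yes} gives $\phi^*=B$.

\emph{Soundness.}
Suppose that no independent set has more than $\eta\mu$ vertices, and consider any schedule.
Disjoint stars belong to distinct, nonadjacent vertices, so at most $\eta m$ of the sets $A_i$ are stars.
At most $|Z|/K\le\eta m$ of them have more than $K$ elements, and only $1\le\eta m$ of them contains $*$.
Thus \eqref{eq:rough} applies to at least $(1-3\eta)m$ machines.
By \eqref{eq:tard} and \eqref{eq:psi},
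\[
\phi-B\ \ge\ \frac{L\Lambda}2(1-3\eta)\,m\Bigl(\frac14-2\eta\Bigr)\ \ge\ \frac{1-3\eta}{1+\eta}\Bigl(\frac18-\eta\Bigr)B .
\]
For small enough $\eta$, this is at least $(1/8-\eps)B$.
\end{proof}

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, for no $\eps>0$ can a polynomial algorithm guarantee any of the following on identical machines, even for $w_j=p_j$:
\begin{enumerate}
\item a schedule for \probP{} of cost at most $(9/8-\eps)\phi^*$;
\item a lower bound on $\phi^*$ of value at least $(8/9+\eps)\phi^*$;
\item a schedule for $P||\sum w_jT_j$ within $(1/8-\eps)\sum_jw_jp_j$ of the optimum.
\end{enumerate}
\end{corollary}
\begin{proof}
Each would distinguish the two cases of Theorem~\ref{thm:main}, applied with a smaller $\eps$.
\end{proof}

\subsection{Polynomial Hardness on Unrelated Machines}\label{sec:Rhard}
If jobs can be tied to machines, an overload can no longer be spread out, and two deadlines already rule out a constant ratio.

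\begin{theorem}\label{thm:Rhard}
For every fixed $k\ge2$ and $\eps\in(0,\alpha_k)$, it is NP-hard to approximate \probR{} with $k$ distinct deadlines within $n^{\alpha_k-\eps}$, even if $p_{ij}\in\{p_j,\infty\}$.
For unrestricted $k$, the same holds with $1/2$ in place of $\alpha_k$.
\end{theorem}
\begin{proof}
It is strongly NP-hard to decide whether $3m$ positive integers with sum $mc$ can be split into $m$ sets of sum $c$ \cite{gj}.
For an integer $\lambda\ge2$, put
\[
X=\lambda^{2^{k-1}},\qquad e_l=X/\lambda^{2^{l-1}}\quad(1\le l\le k),\qquad G=e_1 .
\]
Then $e_k=1$, $e_{l-1}^2=Xe_l$ and $G=(GX)^{\alpha_k}$.
We use $m$ machines and the deadlines $\delta_1=c$ and $\delta_l=\delta_{l-1}+e_{l-1}$.
Each given integer becomes an item job of that length, with weight $1$ and deadline $\delta_1$, allowed on all machines.
For each machine and each $l\in\{2,\dots,k\}$, we add a \emph{layer} of $GX$ jobs that are allowed only on this machine.
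They have length $e_{l-1}/(GX)$, density $G/e_l$ and deadline $\delta_l$.
A layer has size $e_{l-1}$ and contributes $e_{l-1}^2/(Xe_l)=1$ to $B$.

If the partition exists, each machine processes its items until $\delta_1$ and then its layer $l$ during $[\delta_{l-1},\delta_l]$.
No job waits, so $\phi^*\le m(c+k)$.

Otherwise, every schedule has a machine with load at least $\delta_k+1$.
The jobs that it completes after $\delta_k+\frac12$ have size at least $\frac12$.
Such a job with deadline $\delta_l$ has flowtime at least $\delta_k-\delta_l+\frac12\ge e_l/2$.
It therefore costs at least $G/2$ if it is an item, and at least $Gp_j/2$ if it belongs to a layer.
Hence $\phi^*\ge G/4$.

Since $\lambda\le n\le mkGX$, we have $n^{\alpha_k-\eps}\le mkG\lambda^{-\eps}$.
This is less than the gap $G/(4m(c+k))$ once $\lambda^\eps>4m^2k(c+k)$, which holds for a polynomially bounded $\lambda$.
The last claim follows from $\alpha_k\to1/2$.
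\end{proof}

\section{Solution Approaches}
We now give algorithms.
Sec.~\ref{sec:list} deals with identical machines.
Sec.~\ref{sec:convex} and Sec.~\ref{sec:lp} deal with unrelated machines, and the latter matches the exponents of Theorem~\ref{thm:Rhard}.

\subsection{List Scheduling on Identical Machines}\label{sec:list}
Given an order $1,\dots,n$, list scheduling appends each job to the machine that is free first.
With $P_j=p_1+\dots+p_j$, it ensures $S_j\le P_{j-1}/m$.

\begin{theorem}\label{thm:const}
A $\gamma$-approximation for $1||\sum w_jT_j$ yields a $\max\{\gamma,2\}$-approximation for \probP.
In particular, the ratio $4+\eps$ is possible in polynomial time, and the ratio $2$ in quasi-polynomial time for polynomially bounded data.
\end{theorem}
\begin{proof}
Consider the same jobs on one machine with due dates $mD_j$.
If they are ordered by their completion times $C_j^*$ in an optimal parallel schedule, job $j$ ends by $mC_j^*$.
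So the optimal weighted tardiness is at most $m(\phi^*-B)$.
Apply list scheduling to a $\gamma$-approximate order.
Then $(S_j-d_j)^+\le p_j+(P_j-mD_j)^+/m$, and hence $\phi\le2B+\gamma(\phi^*-B)$.
The stated ratios follow from \cite{cmsv} and \cite{arw}.
\end{proof}

Call an instance \emph{agreeable} if the jobs can be numbered so that $d_1\le\dots\le d_n$ and $\rho_1\ge\dots\ge\rho_n$.
This covers the common deadline problem of \cite{mohr}, where the order is WSPT.
It also covers the instances of Theorem~\ref{thm:main}.
There the order is one of the rules analyzed in \cite{arkin}, and we claim no novelty for that special case.
Define
\[
f_j(t)=\rho_j(t-d_j)^+,\qquad \Phi=\sum_jm\int_{P_{j-1}/m}^{P_j/m}f_j(t)\,dt .
\]

\begin{theorem}\label{thm:list}
For agreeable instances on identical machines, $\phi^*\ge\max\{B,\Phi+B/2\}$.
List scheduling in the agreeable order costs at most $\Phi+B$, which is at most $3/2$ times this bound.
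\end{theorem}
\begin{proof}
In the list schedule, $w_j(S_j-d_j)^+\le p_jf_j(P_{j-1}/m)$, which is at most the $j$-th term of $\Phi$.
This gives the upper bound.

For the lower bound, put $f_{n+1}=0$ and note that $g_l=f_l-f_{l+1}$ is nondecreasing.
In any schedule, the jobs $1,\dots,l$ need $P_l$ units of machine time, and at most $m$ of them run at once.
Therefore
\[
\sum_j\int_{S_j}^{C_j}f_j=\sum_l\sum_{j\le l}\int_{S_j}^{C_j}g_l\ \ge\ \sum_lm\int_0^{P_l/m}g_l=\Phi .
\]
The left side is at most $\sum_jw_j\bigl((S_j-d_j)^++p_j/2\bigr)=\phi-B/2$.
\end{proof}

\subsection{Convex Programming Approach for a Common Deadline}\label{sec:convex}
\begin{theorem}\label{thm:two}
With a common deadline $d$, \probR{} has a randomized polynomial $2$-approximation.
\end{theorem}
\begin{proof}
For a fractional assignment $x$ that uses only finite $p_{ij}$, let
\[
P_i(x,\rho)=\sum_{j:\,w_j/p_{ij}\ge\rho}p_{ij}x_{ij},\qquad
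\Phi(x)=\frac12\sum_i\int_0^\infty\bigl((P_i(x,\rho)-d)^+\bigr)^2d\rho,
\]
and $B(x)=\sum_{i,j}w_jp_{ij}x_{ij}$.
For integral $x$, these are the single machine quantities $\Phi$ and $B$ of Theorem~\ref{thm:list}, summed over the machines.
Thus the optimal assignment satisfies $\Phi+\frac32B\le2\phi^*$.
The integrals are finite sums, so minimizing $\Phi(x)+\frac32B(x)$ is a convex quadratic program, solvable in polynomial time \cite{ktk}.

Assign the jobs independently according to a minimizer $x$, and use WSPT on each machine.
The derivative of $y\mapsto((y-d)^+)^2$ is $2$-Lipschitz, so rounding raises the expectation of each integrand by at most the variance of $P_i$.
That variance is at most $\sum_{j:\,w_j/p_{ij}\ge\rho}p_{ij}^2x_{ij}$.
After integration, the expected value of $\Phi$ is at most $\Phi(x)+B(x)/2$.
By Theorem~\ref{thm:list}, the expected cost is at most $\Phi(x)+\frac32B(x)\le2\phi^*$.
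\end{proof}

\subsection{LP Approach for Several Deadlines}\label{sec:lp}
Let $P$ be the sum of all finite processing times.
An \emph{option} for job $j$ consists of a machine $i$ and a target $\tau=d_j+2^h$, where $h$ is an integer with $p_{ij}\le2^h\le2P$.
Consider the following linear program over the options:
\begin{align*}
\min\ \sum_{i,j,\tau}w_j(\tau-d_j)x_{ij\tau}\quad\text{subject to}\quad
&\sum_{i,\tau}x_{ij\tau}=1&&\text{for all }j,\\
&\sum_j\sum_{\tau\le t}p_{ij}x_{ij\tau}\le t&&\text{for all $i$ and $t\ge0$},
\end{align*}
and $x\ge0$.
Only values of $t$ that are targets matter, so the program has polynomial size.
Its value is at most $2\phi^*$: take an optimal schedule without idle time, round each $F_j$ up to a power of two, and use $d_j+F_j\ge C_j$.

The algorithm solves this program and lets each job draw one option independently according to $x$.
It then sequences each machine by the algorithm of \cite{cmsv}, with the cost functions $w_j\max\{p_j,C_j-d_j\}$.

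For the analysis, fix a machine $i$, and let $\mathrm{LP}_i$ be its share of the LP value.
Let $J$ be the set of jobs it receives, with targets $\tau_j$, and put
\[
W=\sum_{j\in J}w_j(\tau_j-d_j),\qquad B=\sum_{j\in J}w_jp_j .
\]
Then $B\le W$ and $\E W=\mathrm{LP}_i$.
A job is in \emph{class} $h\in\mathbb Z$ if $2^h\le\rho_j<2^{h+1}$.

The targets need not be feasible.
We call $\mathcal S\subseteq J$ a \emph{surplus} if the targets of $J\setminus\mathcal S$ are feasible, and we measure it by
\[
Q=\int_0^\infty s(\rho)^2\,d\rho,\qquad s(\rho)=p(\{j\in\mathcal S:\rho_j\ge\rho\}).
\]
We first find a small surplus and then bound the cost of putting it back.

\begin{lemma}\label{lem:surplus}
A surplus can be chosen such that $\E Q\le300\,\mathrm{LP}_i$.
\end{lemma}
\begin{proof}
Let $V_h(t)$ be the size of the class-$h$ jobs in $J$ with target at most $t$, and let $\sigma_h=\sup_t|V_h(t)-\E V_h(t)|$.
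Let $\nu_h$ be the expected sum of $p_j^2$ over the class-$h$ jobs in $J$.
Then $\sum_h2^h\nu_h\le\E B\le\mathrm{LP}_i$.
The contributions of the jobs to $V_h$ are independent.
Symmetrization with independent random signs $\chi_j$ therefore gives
\[
\E\sigma_h^2\ \le\ 4\,\E\sup_t\Bigl(\sum_{j\in J\text{ of class }h,\ \tau_j\le t}\chi_jp_j\Bigr)^2\ \le\ 16\nu_h .
\]
The second step conditions on the options and applies Doob's $L^2$ inequality to the partial sums in target order.

Move class-$h$ jobs to $\mathcal S$ in order of increasing targets, until their size $s_h$ is at least $\sigma_h$ or the class is exhausted.
The remaining class-$h$ jobs with target at most $t$ have size at most $\E V_h(t)$.
Since $\sum_h\E V_h(t)\le t$, the set $\mathcal S$ is a surplus.

As $s_h$ exceeds $\sigma_h$ by at most the length of one job, $\E s_h^2\le(4+1)^2\nu_h$.
With $\kappa=1/(1-2^{-1/2})$, the Cauchy--Schwarz inequality yields
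\[
Q\le\sum_h2^h\Bigl(\sum_{g\ge h}s_g\Bigr)^2\le\kappa\sum_h2^h\sum_{g\ge h}2^{(g-h)/2}s_g^2=\kappa^2\sum_g2^gs_g^2 .
\]
The claim follows from $\kappa^2<12$.
\end{proof}

The next lemma is where the exponent $\alpha_k$ arises.
It shows that the recursion $e_{l-1}^2=Xe_l$ from the proof of Theorem~\ref{thm:Rhard} is essentially the worst way of spacing the deadlines.

\begin{lemma}\label{lem:repairk}
For every surplus, $J$ has a schedule of cost $O(kn^{\alpha_k})(W+Q)$.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_k$, $G=12n^\alpha$ and $X=n^{1-\alpha}$, so that $n^\alpha=X^{1-2^{1-k}}$.

\emph{Relaxing the targets.}
Order $\mathcal S$ by nonincreasing density, and let $P_j$ be the size of the prefix ending with $j$.
Since $P_j\le s(\rho)$ whenever $\rho_j\ge\rho$,
\[
\sum_{j\in\mathcal S}w_jP_j=\int_0^\infty\sum_{j\in\mathcal S:\,\rho_j\ge\rho}p_jP_j\,d\rho\le Q .
\]
Set $\tau_j'=d_j+GP_j$ for $j\in\mathcal S$, and $\tau'_j=d_j+2(\tau_j-d_j)$ otherwise.
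Then $\sum_jw_j(\tau_j'-d_j)\le2W+GQ$.

Let $V(t)=p(\{j\in J:\tau'_j\le t\})$, which vanishes for $t<\delta_1$.
Consider $t$ in the \emph{period} $[\delta_a,\delta_{a+1})$, where $\delta_{k+1}=\infty$.
A job counted in $V(t)$ has $d_j\le\delta_a$.
It satisfies $\tau_j\le(t+\delta_a)/2$ if it is not in $\mathcal S$, and $P_j\le(t-\delta_1)/G$ if it is.
With $s=(\delta_a-\delta_1)/G$, it follows that
\begin{equation}\label{eq:V}
V(t)\ \le\ \frac{t+\delta_a}2+\frac{t-\delta_1}G\ \le\ t+s-\frac{t-\delta_a}4 .
\end{equation}
Suppose that $V(t)>t$ somewhere in this period.
As $V$ is a right-continuous step function, there is a first such time $t_a$.
By \eqref{eq:V}, we have $s>0$ and hence $a\ge2$.
Moreover, all violations in the period occur before $\delta_a+4s$ and amount to at most $s$.
So they disappear if we take a set of jobs of size at least $s$ with $\tau_j'\le t_a$ and raise their targets to $\delta_a+4s$.
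We show that this can be done at cost at most $14n^\alpha B$.

\emph{Choosing a window.}
For $l\le a$, put $e_l=\delta_a+4s-\delta_l$ and $v_l=e_l/(12s)$.
Then $v_1\ge n^\alpha$ and $v_a=1/3$.
There is an $l\in\{2,\dots,a\}$ with
\begin{equation}\label{eq:window}
v_{l-1}\ge1\qquad\text{and}\qquad v_l<v_{l-1}^2/X .
\end{equation}
Otherwise, induction would give $v_l\ge X^{1-2^{l-k}}\ge1$ for all $l\le a$, contradicting $v_a=1/3$.

By the first inequality of \eqref{eq:V} for period $l-1$, the jobs with $\tau_j'<\delta_l$ have size at most $(\delta_a+\delta_{l-1})/2+s$.
Since $V(t_a)>\delta_a$, the jobs with $\delta_l\le\tau_j'\le t_a$ have size
\[
Y\ \ge\ \frac{\delta_a-\delta_{l-1}}2-s\ =\ \frac{e_{l-1}}2-3s\ \ge\ \frac{e_{l-1}}4\ \ge\ 3s .
\]

\emph{Choosing the jobs.}
Among these jobs, those with $p_j\ge Y/(2n)$ have size at least $Y/2$.
Lay them end to end around a circle, and select all jobs that meet a uniformly random arc of length $s$.
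The selected set has size at least $s$, and it contains $j$ with probability at most $2(p_j+s)/Y$.
As $w_j\le2nw_jp_j/Y$ for these jobs, some selection has weight at most $2B/Y+4nsB/Y^2$.
Each of its targets rises by at most $e_l$.
By \eqref{eq:window}, the cost is at most
\[
e_l\Bigl(\frac{8B}{e_{l-1}}+\frac{64nsB}{e_{l-1}^2}\Bigr)\ \le\ 8B+\frac{16}3\,nB\,\frac{v_l}{v_{l-1}^2}\ \le\ 8B+\frac{6nB}X\ \le\ 14n^\alpha B .
\]

Make this selection for every period with a violation, always with respect to $\tau'$, and give each job the largest target proposed for it.
Raising targets creates no new violation, so the result is feasible.
Observation~\ref{obs:edd} gives a schedule of cost at most $B+2W+GQ+14kn^\alpha B$.
\end{proof}

\begin{lemma}\label{lem:repair}
For every surplus, $J$ has a schedule of cost $O(\sqrt n)(W+Q)$.
\end{lemma}
\begin{proof}
For $j\notin\mathcal S$, let $a_j$ be the start time in a schedule of $J\setminus\mathcal S$ that meets the targets.
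For $j\in\mathcal S$, let $a_j=0$.
Build a preemptive schedule of $J$ in which job $j$ becomes available at $a_j$.
It always serves the highest class with a pending job, and it serves each class in a fixed order of nondecreasing $a_j$.
Its completion times $C_j$ are feasible targets, and $(C_j-d_j)^+\le(C_j-a_j)+(\tau_j-d_j)$.
By Observation~\ref{obs:edd}, it suffices to bound $\sum_jw_j(C_j-a_j)$.

Let $\beta_h^2$ be the sum of $p_j^2$ over the jobs of class at least $h$.
These jobs have lengths at most $\beta_h$ and total size at most $\sqrt n\beta_h$.
One of them is running whenever a class-$h$ job is pending, so class-$h$ jobs are pending during at most $\sqrt n\beta_h$ time units.

Within an interval of length $\ell$, the jobs of class at least $h$ that become available have size at most $s(2^h)+\ell+\beta_h$, because the intervals $[a_j,a_j+p_j)$ with $j\notin\mathcal S$ are disjoint.
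Applying this to the current busy interval of these classes shows that their pending work never exceeds $s(2^h)+\beta_h$.
At most one class-$h$ job is partially processed, so the pending class-$h$ jobs have weight at most $2^{h+1}(s(2^h)+2\beta_h)$.
Hence
\[
\sum_jw_j(C_j-a_j)\le\sqrt n\sum_h2^{h+1}\beta_h\bigl(s(2^h)+2\beta_h\bigr)\le\sqrt n\sum_h2^h\bigl(s(2^h)^2+5\beta_h^2\bigr).
\]
Finally, $\sum_h2^h\beta_h^2\le2B$, and $\sum_h2^hs(2^h)^2\le2Q$ because $s(\cdot)$ is nonincreasing.
\end{proof}

\begin{theorem}\label{thm:Ralg}
With $k$ distinct deadlines, \probR{} has a randomized polynomial algorithm with ratio $O(\min\{kn^{\alpha_k},\sqrt n\})$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:surplus}--\ref{lem:repair}, the expected optimal cost of the jobs assigned to machine $i$ is $O(\min\{kn^{\alpha_k},\sqrt n\})\,\mathrm{LP}_i$.
Sequencing them by the algorithm of \cite{cmsv} loses a constant factor, and $\sum_i\mathrm{LP}_i\le2\phi^*$.
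\end{proof}

\section{Conclusion}
With individual arrival deadlines, weighted flowtime on identical machines has a constant-factor approximation, but no ratio below $9/8$ is possible unless $\mathrm{P}=\mathrm{NP}$.
The obstacle is that short jobs can read off the low-order digits of a machine load.
On unrelated machines, the number of deadlines determines the exponent of the best ratio, which rises from $0$ through $1/3$ and $3/7$ towards $1/2$.

Several questions remain.
We have not found the exact threshold on identical machines: it lies between $9/8$ and $3/2$ for $w_j=p_j$, and between $9/8$ and $4$ in general.
The test instances also rely on weights, so they do not decide whether the unweighted problem has an approximation scheme.
Finally, we do not know whether uniform machines with individual deadlines admit a constant ratio.

\begin{thebibliography}{99}
\bibitem{afwz} N.~Alon, U.~Feige, A.~Wigderson, D.~Zuckerman. Derandomized graph products. \emph{Computational Complexity} 5, 1995.
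\bibitem{arkin} E.~M. Arkin, R.~O. Roundy. Weighted-tardiness scheduling on parallel machines with proportional weights. \emph{Operations Research} 39(1):64--81, 1991.
\bibitem{arw} A.~Armbruster, L.~Rohwedder, A.~Wiese. A $(2+\eps)$-approximation algorithm for the general scheduling problem in quasipolynomial time. arXiv:2511.16536, 2025.
\bibitem{buchem} M.~Buchem, L.~Rohwedder, T.~Vredeveld, A.~Wiese. Additive approximation schemes for load balancing problems. arXiv:2007.09333, 2020.
\bibitem{cheng} T.~C.~E. Cheng, C.~T. Ng, J.~J. Yuan, Z.~H. Liu. Single machine scheduling to minimize total weighted tardiness. \emph{European Journal of Operational Research} 165, 2005.
\bibitem{cmsv} M.~Cheung, J.~Mestre, D.~B. Shmoys, J.~Verschae. A primal-dual approximation algorithm for min-sum single-machine scheduling problems. arXiv:1612.03339, 2016.
\bibitem{eastman} W.~L. Eastman, S.~Even, I.~M. Isaacs. Bounds for the optimal scheduling of $n$ jobs on $m$ processors. \emph{Management Science} 11, 1964.
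\bibitem{gj} M.~R. Garey, D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{hsw} H.~Hoogeveen, P.~Schuurman, G.~J. Woeginger. Non-approximability results for scheduling problems with minsum criteria. \emph{INFORMS Journal on Computing} 13, 2001.
\bibitem{ktw} H.~Kellerer, T.~Tautenhahn, G.~J. Woeginger. Approximability and nonapproximability results for minimizing total flow time on a single machine. \emph{SIAM Journal on Computing} 28, 1999.
\bibitem{ks} S.~G. Kolliopoulos, G.~Steiner. Approximation algorithms for scheduling problems with a modified total weighted tardiness objective. \emph{Operations Research Letters} 35, 2007.
\bibitem{kw} M.~Y. Kovalyov, F.~Werner. Approximation schemes for scheduling jobs with common due date on parallel machines to minimize total tardiness. \emph{Journal of Heuristics} 8(4):415--428, 2002.
\bibitem{ktk} M.~K. Kozlov, S.~P. Tarasov, L.~G. Khachiyan. Polynomial solvability of convex quadratic programming. \emph{Soviet Mathematics Doklady} 20, 1979.
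\bibitem{mohr} F.~Mohr, G.~Mej\'ia, F.~Yuraszeck. Single and parallel machine scheduling with variable release dates. arXiv:2103.01785, 2021.
\bibitem{skutella} M.~Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. \emph{Journal of the ACM} 48(2):206--242, 2001.
\bibitem{sw} M.~Skutella, G.~J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. \emph{Mathematics of Operations Research} 25(1):63--75, 2000.
\end{thebibliography}
\end{document}
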